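# A Short Proof of the Error Bounds for Regularized Dantzig-type Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Zhao, Li, Xu and Liu gives two error bounds and a cone condition for smoothed Dantzig-type estimators. As stated, the theorem is false: its regularization parameter must be changed, and its cone condition must be weakened. We give a short proof of both error bounds, under the original assumptions and with the original constants, for a corrected regularization parameter. The proof bounds the residual first, without using the cone, and handles errors outside the cone by the parallelogram law. Diagonal examples show that neither correction can be avoided.

## 1 Introduction

Many high dimensional estimators look for a structured parameter at which the gradient of a loss is small. Let $\mathcal L$ be the loss, $\mathcal R$ a norm, $\mathcal R^*$ its dual norm, and $\theta^*$ the true parameter. Zhao, Li, Xu and Liu (henceforth ZLXU) study the regularized Dantzig-type estimator

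$$\tilde\theta\in\arg\min_\theta\ \mathcal R^*_\mu(\nabla\mathcal L(\theta))+\tau\mathcal R(\theta),\tag{1.1}$$

where $\mathcal R^*_\mu$ is the smoothing of $\mathcal R^*$ due to Nesterov (2005). Their main result, Theorem 4.3, bounds $\tilde\theta-\theta^*$ in the norm $\mathcal R$ and in the Euclidean norm. It also asserts that the error lies in the cone on which a restricted eigenvalue condition is assumed.

Their argument follows Theorem 5.1 of Gautier and Tsybakov (2013), the closest earlier proof that we know. It bounds one component of the error in two cases, takes the larger bound, optimizes it over $\tau$, and substitutes back to control the residual $\mathcal R^*(\nabla\mathcal L(\tilde\theta)-\nabla\mathcal L(\theta^*))$. After their equation (7.20), ZLXU also conclude that the error attains the two upper bounds because these bounds are equal. This step is invalid, and both the cone condition and the Euclidean bound depend on it.

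The printed statement is false, so we prove a corrected one. Our results are as follows:

(a) Both error bounds hold, with unchanged assumptions and constants, at a corrected parameter $\tau_*$.

(b) At the parameter $\tau_0$ used in the proof of ZLXU, the $\mathcal R$-norm bound always holds. The Euclidean bound holds whenever the error lies in the cone.

(c) No parameter computed from the constants in their theorem alone gives the Euclidean bound in general. Even a parameter that depends on the Hessian cannot guarantee the bounds together with the cone condition.

The simplification comes from reversing the order of the argument. One line bounds the residual wherever the error lies, and inside the cone both error bounds follow at once. The maximum over cases, the optimization over $\tau$ and the substitution all disappear. Outside the cone, we write the error as half the difference of two vectors in the cone, which supplies the missing Euclidean bound.

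The residual bound uses an idea from the analysis of penalized recovery under null space conditions (Juditsky et al., 2012; Petersen and Jung, 2020). In particular, our constant $1/\rho$ is a fixed-subspace version of the shape constant in Definition 3.9 of Petersen and Jung (2020). The same normalization appears in the compatibility constant of van de Geer (2018). The Euclidean bounds of Petersen and Jung assume a condition on every support of a given size, whereas only one cone is available here. The parallelogram step closes this gap. The device is classical, but we have not seen it used for this purpose.

**Notations:** For a subspace $\mathcal N\subseteq\mathbb R^d$, we write $\mathcal N^\perp$ for its orthogonal complement and $x_{\mathcal N}$ for the orthogonal projection of $x$ onto it. The standard basis is $e_1,\dots,e_d$.

We give the setting in §2, state the results in §3, and prove the main theorem in §4. The appendices contain the counterexamples and an application. The main proof uses no outside result.

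## 2 Background

We keep the two structural assumptions of ZLXU.

**Assumption 2.1.** The gradient is affine: $\nabla\mathcal L(\theta)=H\theta-b$ for some $H\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$.

**Assumption 2.2.** We have $\|x\|_2\le\mathcal R(x)$ for all $x\in\mathbb R^d$.

The matrix $H$ may be indefinite. For $\mu>0$, the smoothed dual norm is

$$\mathcal R^*_\mu(z)=\max_{\mathcal R(u)\le1}\Big\{u^\top z-\frac\mu2\|u\|_2^2\Big\}.\tag{2.1}$$

Every feasible $u$ has $\|u\|_2\le1$, so

$$\mathcal R^*-\mu/2\le\mathcal R^*_\mu\le\mathcal R^*.\tag{2.2}$$

## 3 Statistical Properties

**Definition 3.1** (Decomposability, Negahban et al. (2012)). Given orthogonal subspaces $\mathcal S$ and $\mathcal N$, the norm $\mathcal R$ is decomposable with respect to $(\mathcal S,\mathcal N)$ if $\mathcal R(x+y)=\mathcal R(x)+\mathcal R(y)$ for all $x\in\mathcal S$ and $y\in\mathcal N$.

Fix such a pair with $\mathcal N^\perp\ne\{0\}$. We use three seminorms,

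$$a(x)=\mathcal R(x_{\mathcal N^\perp}),\qquad c(x)=\mathcal R(x_{\mathcal N}),\qquad h(x)=\mathcal R^*(Hx),$$

and set

$$\Psi=\max_{0\ne x\in\mathcal N^\perp}\frac{\mathcal R(x)}{\|x\|_2},\qquad \mathcal M_\gamma=\{x: c(x)\le(1+\gamma)a(x)\}.$$

This is the cone of ZLXU, as written out in their Corollaries 4.4, 4.7 and 4.8.

**Assumption 3.2** (Restricted Eigenvalue Condition). For some $\kappa,\gamma>0$, the quadratic form $Q(x)=x^\top Hx-\kappa\|x\|_2^2$ is nonnegative on $\mathcal M_\gamma$.

Define

$$\rho=\inf\{h(x):a(x)-c(x)=1\},\qquad \tau_*=\frac{3\rho}{5\gamma+3},\qquad \tau_0=\frac{3\kappa}{(2+\gamma)(5\gamma+3)\Psi^2}.$$

The proof in ZLXU uses $\tau_0$. Their statement has $\Psi$ in place of $\Psi^2$.

**Theorem 3.3.** *Let Assumptions 2.1, 2.2 and 3.2 hold, let $\theta^*\in\mathcal S$, and let $\mathcal R^*(\nabla\mathcal L(\theta^*))\le\lambda$. If $\tau=\tau_*$, then every minimizer $\tilde\theta$ of (1.1) satisfies*

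$$\|\tilde\theta-\theta^*\|_2\le\frac{(2+\gamma)(5\gamma+3)\Psi\max\{\lambda,\mu\}}{2\gamma\kappa},\tag{3.1}$$

$$\mathcal R(\tilde\theta-\theta^*)\le\frac{(2+\gamma)^2(5\gamma+3)\Psi^2\max\{\lambda,\mu\}}{2\gamma\kappa}.\tag{3.2}$$

*More generally, $\tau_0\le\tau_*$, and for every $\tau\in[\tau_0,\tau_*]$ we have (3.2) and one of the following:*

*(i) $\tilde\theta-\theta^*\in\mathcal M_\gamma$, and (3.1) holds;*

*(ii) $a(\tilde\theta-\theta^*)\le3\max\{\lambda,\mu\}/(2\gamma\tau)$, and (3.1) holds with its right side multiplied by $\tau_*/\tau$.*

The proof is in §4. Inequalities (3.1) and (3.2) are exactly the bounds claimed by ZLXU.

### 3.1 Necessity of the Corrections

The parameter $\tau_*$ does not depend on $b$, $\lambda$ or $\mu$. It does depend on $H$ and $\mathcal N$ beyond the constants $\kappa$, $\gamma$ and $\Psi$. The next result shows that some such dependence is necessary.

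**Proposition 3.4.** *Let $d=s+1$, $\mathcal R=\|\cdot\|_1$, $\mathcal N=\operatorname{span}(e_d)$, $\mathcal S=\mathcal N^\perp$, and $\gamma=\kappa=\lambda=\mu=1$. Each of the following occurs for some instance satisfying the assumptions of Theorem 3.3 and some minimizer of (1.1):*

*(i) for any $\tau\ge1/s$, an arbitrarily large error, with $H=I$;*

*(ii) for any $0<\tau<1/s$, an error outside $\mathcal M_1$, with $H=I$;*

*(iii) for any $0<\tau<1/s$, an error of Euclidean norm at least $1/(4\tau)$.*

The proof is in Appendix A. Here $\Psi=\sqrt s$, and the right side of (3.1) is $12\sqrt s$. There are four consequences.

- The printed parameter is $1/(8\sqrt s)$. By (i), both bounds fail for it when $s\ge64$.
- At $\tau_0=1/(8s)$, the cone condition fails by (ii). By (iii), the bound (3.1) also fails when $s>36$.
- By (i) and (iii), every rule $\tau=\tau(\kappa,\gamma,\Psi,\lambda,\mu)$ admits a Euclidean error above $s/4$. No such rule gives (3.1), even up to a constant factor.
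- By (i) and (ii), when $H=I$ no single $\tau$ guarantees both the error bounds and the cone condition.

### 3.2 Sparse Linear Regression

For a normalized design, the same proof gives the usual Euclidean rate at the explicit parameter $\tau_0$. Let $y=X\theta^*+w$, where $X\in\mathbb R^{n\times d}$ is fixed and $w\sim N(0,\sigma^2I_n)$. Take $\mathcal L(\theta)=\|y-X\theta\|_2^2/(2n)$ and $\mathcal R=\|\cdot\|_1$. Let $\mathcal S=\mathcal N^\perp$ be an $s$-dimensional coordinate subspace containing $\theta^*$.

**Corollary 3.5.** *Suppose that Assumption 3.2 holds and that every column of $X$ has Euclidean norm $\sqrt n$. If $\tau=\tau_0$ and $\mu\le2\sigma\sqrt{(\log d)/n}$, then with probability at least $1-2/d$,*

$$\|\tilde\theta-\theta^*\|_2\le\frac{2(2+\gamma)(5\gamma+3)\sigma}{\gamma\kappa^{3/2}}\sqrt{\frac{s\log d}{n}}.$$

The proof is in Appendix B.

## 4 Proof of Theorem 3.3

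Write

$$\delta=\tilde\theta-\theta^*,\qquad M=\max\{\lambda,\mu\},\qquad A=\frac{3M}{2\gamma\tau},\qquad B=\frac{(5\gamma+3)M}{2\gamma}.$$

The right sides of (3.1) and (3.2) are $(2+\gamma)\Psi B/\kappa$ and $(2+\gamma)^2\Psi^2B/\kappa$. We use $\mathcal R\le a+c$, $a\le\Psi\|\cdot\|_2$, and Hölder's inequality $x^\top Hx\le\mathcal R(x)h(x)$. With Assumption 3.2, these give the standard cone estimates

$$\mathcal R(x)\le(2+\gamma)\Psi\|x\|_2,\qquad \kappa\|x\|_2\le(2+\gamma)\Psi h(x)\qquad(x\in\mathcal M_\gamma).\tag{4.1}$$

The set $\{a-c=1\}$ is closed, nonempty and contained in $\mathcal M_\gamma\setminus\{0\}$. By (4.1), the infimum $\rho$ is therefore attained at some $v$ and is positive. Since $\mathcal R(v)\le2a(v)-1$, completing the square gives

$$0\le Q(v)\le\rho\,(2\Psi\|v\|_2-1)-\kappa\|v\|_2^2\le\Psi^2\rho^2/\kappa-\rho.\tag{4.2}$$

In particular $\rho\ge\kappa/\Psi^2$, so $\tau_0\le\tau_*$. Now fix $\tau\in[\tau_0,\tau_*]$.

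**The residual.** Decomposability gives $\mathcal R(\tilde\theta)\ge\mathcal R(\theta^*+\delta_{\mathcal N})-a(\delta)=\mathcal R(\theta^*)+c(\delta)-a(\delta)$. Comparing the objective at $\tilde\theta$ and $\theta^*$, and using (2.2), we get

$$\mathcal R^*(\nabla\mathcal L(\tilde\theta))\le\tfrac32M+\tau\big(a(\delta)-c(\delta)\big).\tag{4.3}$$

We have $H\delta=\nabla\mathcal L(\tilde\theta)-\nabla\mathcal L(\theta^*)$, and $a-c\le h/\rho$ on all of $\mathbb R^d$ by the definition of $\rho$. Hence

$$h(\delta)\le\tfrac52M+\frac{3}{5\gamma+3}h(\delta),\qquad\text{that is,}\qquad h(\delta)\le B.\tag{4.4}$$

If $\delta\in\mathcal M_\gamma$, then (4.1) and (4.4) give (3.1) and (3.2).

**Errors outside the cone.** If $\delta\notin\mathcal M_\gamma$, then $\gamma a(\delta)<c(\delta)-a(\delta)\le\gamma A$ by (4.3). Thus $a(\delta)\le A$ and $c(\delta)\le(1+\gamma)A$. It follows that $\mathcal R(\delta)\le(2+\gamma)A$, which gives (3.2) because $\tau\ge\tau_0$.

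Both vectors $2Av\pm\delta$ lie in $\mathcal M_\gamma$, since $a(v)=c(v)+1$ implies

$$a(2Av\pm\delta)\ge2Ac(v)+A,\qquad c(2Av\pm\delta)\le2Ac(v)+(1+\gamma)A.$$

Averaging $Q$ over these two vectors cancels the cross term and leaves

$$Q(\delta)+4A^2Q(v)\ge0.\tag{4.5}$$

Finally, $h(\delta)\le B\le(\tau_*/\tau)B=A\rho$. So (4.5), Hölder's inequality and (4.2) give

$$\kappa\|\delta\|_2^2\le(2+\gamma)A^2\rho+4A^2\Big(\frac{\Psi^2\rho^2}{\kappa}-\rho\Big)\le\frac{(4+\gamma)\Psi^2(A\rho)^2}{\kappa},$$

where the last step uses $\rho\le\Psi^2\rho^2/\kappa$. Since $4+\gamma\le(2+\gamma)^2$, this proves alternative (ii). At $\tau=\tau_*$, both alternatives give (3.1). $\square$

## A Proof of Proposition 3.4

*Proof.* Take $\mathcal L(\theta)=\frac12\theta^\top H\theta-b^\top\theta$ with $H$ diagonal, and let $\mathbf 1=e_1+\dots+e_s$. Since $\mu=1$, the maximizer $u$ in (2.1) at $z=H\theta-b$ is the Euclidean projection of $z$ onto the unit $\ell_1$ ball. The vector $Hu$ is a subgradient of the first term of (1.1). Hence $\theta$ is a minimizer whenever

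$$-Hu\in\tau\,\partial\|\theta\|_1.\tag{A.1}$$

In each instance below, $\theta^*\in\mathcal S$ and $\|H\theta^*-b\|_\infty\le1$. Assumption 3.2 is immediate when $H=I$.

(i) Let $H=I$ and $\theta^*=b=T\mathbf 1$ with $T\ge1$. At $\theta=0$ we have $u=-\mathbf 1/s$, so (A.1) holds for $\tau\ge1/s$. The error is $-T\mathbf 1$, and $T$ is arbitrary.

(ii) Let $H=I$, $\theta^*=0$ and $b=e_d$. At $\theta=(1-\tau)e_d$ we have $u=-\tau e_d$, so (A.1) holds. The error is a nonzero element of $\mathcal N$, so it lies outside $\mathcal M_1$.

(iii) Let $K=4s+1$, $H=\operatorname{diag}(K,\dots,K,2\tau)$, $\theta^*=\mathbf 1$ and $b=H\theta^*+e_d$. Every $x\in\mathcal M_1$ has $|x_d|\le2\sqrt s\|x_{\mathcal S}\|_2$. Thus $\|x\|_2^2\le K\|x_{\mathcal S}\|_2^2\le x^\top Hx$, which is Assumption 3.2. Take

$$\theta=\Big(1-\frac{\tau}{K^2}\Big)\mathbf 1+\frac{e_d}{4\tau},\qquad\text{so that}\qquad z=-\frac\tau K\mathbf 1-\frac{e_d}2.$$

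Since $\|z\|_1<1/5+1/2$, we have $u=z$ and $-Hu=\tau(\mathbf 1+e_d)$. All entries of $\theta$ are positive, so (A.1) holds. The last entry of the error is $1/(4\tau)$. $\square$

## B Proof of Corollary 3.5

*Proof.* Each entry of $\nabla\mathcal L(\theta^*)=-X^\top w/n$ is $N(0,\sigma^2/n)$. By the Gaussian tail bound and a union bound, we may take $\lambda=M=2\sigma\sqrt{(\log d)/n}$ with probability at least $1-2/d$. Let $E$ denote the right side of (3.1). We must show that $\|\delta\|_2\le2E/\sqrt\kappa$.

Since $H_{jj}=1$, Assumption 3.2 forces $\kappa\le1$. This settles the case $\delta\in\mathcal M_\gamma$, where $\|\delta\|_2\le E$.

Otherwise (4.5) applies, and its proof used only $a(v)-c(v)=1$. We may therefore average it over all $v\in\mathcal S$ whose $s$ entries are $\pm1/s$. The average of $Q(v)$ is $(1-\kappa)/s$. At $\tau=\tau_0$ we have $A=\sqrt s\,E$, and (3.2) and (4.4) give $\delta^\top H\delta\le\kappa E^2$. Therefore

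$$\kappa\|\delta\|_2^2\le\kappa E^2+4(1-\kappa)E^2\le4E^2.\qquad\square$$

## References

Gautier, E. and Tsybakov, A. B. (2013). Pivotal estimation in high-dimensional regression via linear programming. arXiv:1303.7092.

Juditsky, A., Kılınç Karzan, F. and Nemirovski, A. (2012). On unified view of nullspace-type conditions for recoveries associated with general sparsity structures. arXiv:1207.1119.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* **27** 538–557.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* **103** 127–152.

Petersen, H. B. and Jung, P. (2020). Robust instance-optimal recovery of sparse signals at unknown noise levels. arXiv:2008.08385.

van de Geer, S. (2018). On tight bounds for the Lasso. *Journal of Machine Learning Research* **19**.

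Zhao, T., Li, X., Xu, Y. and Liu, H. Statistical and computational tradeoffs of regularized Dantzig-type estimator. Manuscript.
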